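\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\FB}{\mathrm{ForeBlock}}
\begin{document}

\title{ForeBlock: Optimal Communication-Computation Parallel Blockwise Learning under Arbitrary Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blockwise federated learning over a satellite constellation, each cluster trains one submodel while updates of the others are in transit, and transit times vary widely between pairs of clusters. This paper determines how fast such a system can converge. Let $\tau_{ij}$ be the latency between clusters $i$ and $j$, and let $M_{ij}$ bound the effect of submodel $j$ on the gradient of submodel $i$. For convex objectives, the minimax error after $T$ time slots is of order $\lm([M_{ij}\min\{\tau_{ij},T\}^2])/T^2$. For $\mu$-strongly convex objectives, the optimal convergence exponent has the order of the root $\theta$ of $\lm([M_{ij}(\cosh\theta\tau_{ij}-1)])=\mu$. The constants are absolute, for any number of clusters and any latency metric. The upper bounds are attained by $\FB$, a single-loop method that forecasts late submodels and revises its gradients when they arrive. The lower bounds cover randomized algorithms with unlimited bandwidth, provided that the allowed curvature within a submodel is at least the total coupling. For quadratics with exact local training, the same equation gives the optimal exponent of span methods exactly.
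\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow} Earth orbit (LEO) constellations allow clusters of devices on different continents to train one model together. At this scale, latency is very uneven. Adjacent clusters are one inter-satellite link apart, while a message between distant clusters needs dozens of hops. A synchronous method pays for the slowest pair in every iteration.

Blockwise federated learning (FL) tries to hide this cost behind computation. In $\mathrm{ParaBlock}$++ \cite{pbpp}, which builds on $\mathrm{ParaBlock}$ \cite{pb}, Wang and Tan assign one submodel to each cluster. A trained submodel goes at once to the next cluster and reaches the others in the background. They compare this sequential scheme, whose communication time is a traveling salesman tour, with parallel schemes, whose communication time is a broadcast. Their convergence theorems count rounds and do not involve the latencies.

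This design raises a basic question. \emph{Given the latencies between the clusters and the couplings between their submodels, what is the least wall-clock time in which any method can train the model?} An answer would identify which transmissions are time-critical and what a placement of submodels should minimize.

We answer this question for convex objectives. A link costs its coupling times the \emph{square} of its latency, and these costs combine through one eigenvalue. Our contributions are as follows.
\begin{itemize}
\item We propose $\FB$, an accelerated method in which no cluster waits. Its error after $T$ slots is $O(\Lambda/T^2)$, where $\Lambda=\lm([M_{ij}\tau_{ij}^2])$. It handles general convex losses and separable regularizers. Its constant does not grow with the number of clusters or of latency scales.
\item We prove matching lower bounds for convex and strongly convex objectives. They allow randomization, relaying and unlimited messages, so they cover sequential, parallel and asynchronous schedules.
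\item We find the exact optimal exponent for quadratics. This extends the optimal rate of Chebyshev-accelerated block Jacobi iteration from unit latency to every latency metric.
\item We extend the upper bound to non-i.i.d.\ data and derive consequences for constellations. These include a threshold for training time to be independent of the constellation size.
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} defines the model, and Section \ref{sec:alg} presents $\FB$. Section \ref{sec:conv} states the results, Section \ref{sec:impl} applies them, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Block Coordinate Updates with Delays}

The classical theory of partially asynchronous gradient methods uses step sizes that shrink with the product of coupling and delay \cite[Ch.~7]{bt}. It gives no accelerated rates. Later analyses of asynchronous coordinate methods, with acceleration \cite{a2bcd} or without it \cite{cct,carson}, summarize the delays by one parameter. Even et al.\ \cite{even} allow edge-dependent delays in decentralized optimization, without acceleration. Ding et al.\ \cite{ding} bound the rate of a message-passing method through cluster diameters and inter-cluster coupling.

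Gradient sliding \cite{lan,kovalev} is the closest accelerated technique. It separates two time scales by an inner and an outer loop. A general latency metric has many scales and need not have a nested cluster structure. To our knowledge, matching bounds for general couplings and latencies were not known, even for quadratics.

\subsection{Lower Bounds for Distributed Optimization}

Nesterov's chain \cite{nesterov} underlies the known lower bounds in terms of communication rounds \cite{as}, network diameter \cite{scaman}, uniform delay \cite{ass} and the depth of a dependency graph \cite{graph}. We use a chain in which every pair of clusters is linked with a stride equal to its latency, so that all pairs contribute at once. We handle randomized algorithms by the hidden directions and dead zones of Woodworth and Srebro \cite{ws}. The function $\cosh-1$ arises as it does in Combes--Thomas decay estimates \cite{ct}.

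\subsection{Forecasting and Correction}

$\FB$ uses the anytime online-to-batch conversion of Cutkosky \cite{cutkosky}. Replacing a provisional gradient once better information arrives is the principle of optimistic learning with delay \cite{flaspohler}. Related corrections appear in \cite{coder,pb}, and momentum on several time scales appears in \cite{aggmo}. Our new step is to give each link a running average that serves both as its forecast and as a proximal center. This makes the costs of the links add.

Our method for quadratics treats a delayed link as a lossless transmission line. That idea comes from teleoperation \cite{anderson} and was applied to linear systems by Wei and Yang \cite{wei}. We add a damping and a tuning that attain the optimal rate.

\section{Concurrent Training and Transmission Model}\label{sec:model}

\subsection{Objective Functions}

The model $x=(x_1,\ldots,x_s)$ consists of $s$ submodels, and cluster $i$ owns $x_i$. As in \cite{pbpp}, the objective is
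\[
\Phi(x)=F(x)+R(x),\qquad R(x)=\textstyle\sum_i r_i(x_i),
\]
with a smooth loss $F$ and known regularizers $r_i$. Cluster $i$ can evaluate the partial gradient $\nabla_iF$. Corollary 1 treats clusters that can only differentiate their own local losses.

A symmetric nonnegative matrix $M$ is a \emph{coupling matrix} for $F$ if
\begin{equation}\label{eq:coupling}
\|\nabla_iF(x)-\nabla_iF(x')\|\le M_{ij}\|x_j-x_j'\|
\end{equation}
whenever $x$ and $x'$ differ only in block $j$. We take $M_{ii}=L>0$ for all $i$.

\subsection{The Communication System}

Time is divided into slots $t=1,2,\ldots$, each as long as one gradient evaluation. All clusters know an initial point $x^0\in\operatorname{dom}R$. In a slot, each cluster evaluates its partial gradient at a batch of points chosen at the start of the slot. It then computes freely and sends arbitrary messages.

A message sent by cluster $j$ in slot $t$ can be used by cluster $i$ from slot $t+\tau_{ij}$ on. The latencies are positive integers with
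\[
\tau_{ii}=1,\qquad \tau_{ij}=\tau_{ji},\qquad \tau_{ik}\le\tau_{ij}+\tau_{jk}.
\]
The last condition holds when messages take the fastest routes. Our upper bounds do not use it. They also apply when $\tau_{ij}$ only bounds a varying latency, since early messages can be buffered.

\subsection{Algorithm Classes}

An \emph{algorithm with budget $J$} makes at most $J$ queries per cluster and slot, and its queries and output have norm at most $J$. It may use shared randomness. Its output after slot $T$ may depend on the answers of all clusters. The budget is arbitrary and affects only the dimension of our hard instances.

For quadratics we also consider \emph{span methods with exact local training}. Here $x^0=0$, and within one slot a cluster may perform any finite number of successive operations. An operation evaluates $\nabla_iF$, or minimizes $F+\frac c2\|x_i-p\|^2$ over $x_i$ with the other blocks fixed and $c\ge0$. Block $j$ of every argument must be a linear combination of results of cluster $j$ that have already arrived. Block $j$ of the output is a linear combination of all results of cluster $j$.

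\section{The ForeBlock Update Rules}\label{sec:alg}

\subsection{Parameters}

The method uses weights $A_t$, with increments $a_t=A_t-A_{t-1}$, and lags $h_{ij}$. There are two schedules.

\textit{1) Convex schedule}. Set $A_t=0$ for $t\le0$, and let $a_t>0$ solve $a_t^2=A_t$ for $t\ge1$. Set $\beta=0$, $q_t=1$ and $h_{ij}=\min\{\tau_{ij},T\}$.

\textit{2) Strongly convex schedule}. Given $0<\beta\le1/4$, set $A_t=(1-\beta)^{-t}$ and $q_t=\beta^2A_t$ for all integers $t$. Then $a_t=\beta A_t$. Set $h_{ij}=\tau_{ij}$.

In both schedules $a_t$ is nondecreasing, and for $t\ge1$,
\begin{equation}\label{eq:q}
q_t=a_t^2/A_t,\qquad q_{t-1}=(1-\beta)q_t.
\end{equation}

A link is an ordered pair $(i,j)$, possibly with $i=j$. It is \emph{short} if $\beta h_{ij}\le1/4$, and \emph{long} otherwise. Let $W_{ij}=M_{ij}h_{ij}^2$ on short links and $W_{ij}=0$ on long links, and let $\lambda=\lm(W)$. Concatenating the Perron vectors of the connected components of $W$ gives a vector $v>0$ with $Wv\le\lambda v$. Define
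\begin{equation}\label{eq:c}
c_{ij}=36M_{ij}h_{ij}v_j/v_i
\end{equation}
on short links, and $c_{ij}=0$ on long links. Then $\sum_jc_{ij}h_{ij}\le36\lambda$ for every $i$.

\subsection{Update Rules}

In slot $t$, cluster $j$ computes one vector $z_j^t$ and sends it to the other clusters.

\textit{1) Averages and forecasts}. From these vectors, the clusters form the model $x_j^t$ and, for each lag $h$ in use, a running average $w^t_{j,h}$ and a forecast $\hat x^t_{j,h}$:
\begin{align}
x_j^t&=(A_{t-1}x_j^{t-1}+a_tz_j^t)/A_t,\label{eq:x}\\
w_{j,h}^t&=w_{j,h}^{t-1}+(z_j^t-w_{j,h}^{t-1})/h,\label{eq:w}\\
\hat x_{j,h}^t&=\big(A_{t-h}x_j^{t-h}+(A_t-A_{t-h})w_{j,h}^{t-h}\big)/A_t.\label{eq:fore}
\end{align}
For $t\le0$ we set $x_j^t=z_j^t=w_{j,h}^t=x_j^0$. The forecast replaces the $h$ latest values of $z_j$ by the last available running average.

\textit{2) Gradient revision}. For $k\ge1$ and $l\ge0$, let $y_i^{k,l}$ be the view that cluster $i$ has of the full model $x^k$ in slot $k+l$. Its block $j$ is
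\[
\begin{cases}
x_j^k,&(i,j)\text{ short and }h_{ij}\le l,\\
\hat x_{j,h_{ij}}^k,&(i,j)\text{ short and }h_{ij}>l,\\
x_j^{k-\tau_{ij}},&(i,j)\text{ long}.
\end{cases}
\]
Cluster $i$ combines a provisional gradient with revisions of its earlier gradients:
\begin{align}
G_i^t={}&a_t\nabla_iF(y_i^{t,0})\notag\\
&+\sum_{l=1}^{t-1}a_{t-l}\big[\nabla_iF(y_i^{t-l,l})-\nabla_iF(y_i^{t-l,l-1})\big].\label{eq:G}
\end{align}

\textit{3) Submodel update}. Finally,
\begin{align}
z_i^t=\arg\min_z\Big\{&\langle G_i^t,z\rangle+a_tr_i(z)\notag\\
&+\frac{q_t}{2}\sum_jc_{ij}\|z-w_{i,h_{ij}}^{t-1}\|^2\Big\}.\label{eq:z}
\end{align}

\begin{algorithm}[t]
\caption{$\FB$ at cluster $i$}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE Read the newly arrived vectors $z_j^{t-\tau_{ij}}$.
\STATE Update the averages and forecasts by \eqref{eq:x}--\eqref{eq:fore}.
\STATE Compute $G_i^t$ by \eqref{eq:G} and $z_i^t$ by \eqref{eq:z}.
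\STATE Send $z_i^t$ to the other clusters.
\ENDFOR
\RETURN $x_i^T$.
\end{algorithmic}
\end{algorithm}

Every view in \eqref{eq:G} is available in slot $t\le T$. In particular, if $h_{ij}=T<\tau_{ij}$, then block $j$ of each such view is $x_j^0$.

A bracket in \eqref{eq:G} vanishes unless $l$ is one of the lags $h_{ij}$, and its second term was computed earlier. If the latencies are rounded up to powers of two, a cluster therefore needs only $2+\lceil\log_2\max_j\tau_{ij}\rceil$ parallel evaluations per slot. This rounding changes our bounds only in their constants.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Notations}

Let $\tm=\max_{ij}\tau_{ij}$, and let $M^\circ$ be $M$ with its diagonal set to zero. Define
\[
\Lambda_T=\lm\big([M_{ij}\min\{\tau_{ij},T\}^2]\big),\quad
\Lambda=\lm\big([M_{ij}\tau_{ij}^2]\big).
\]
For $\mu>0$, let $\theta$ be the unique positive root of
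\begin{equation}\label{eq:theta}
\lm\big([M_{ij}(\cosh\theta\tau_{ij}-1)]\big)=\mu.
\end{equation}
When $M^\circ\ne0$, let $\theta^\circ$ be the root with $M^\circ$ in place of $M$.

\subsection{Assumptions}

\noindent\textbf{Assumption 1} (Convexity). The loss $F$ is convex and differentiable. Each $r_i$ is proper, closed and $\mu$-strongly convex, where $0\le\mu\le L$. The objective has a minimizer $x^*$, and we write $B=\|x^0-x^*\|$.

\noindent\textbf{Assumption 2} (Bounded Coupling). The loss $F$ satisfies \eqref{eq:coupling}.

\smallskip
If the strong convexity lies in $F$, we can move the term $\frac\mu2\|x\|^2$ from $F$ to $R$.

The lower bounds of Theorems 1 and 2 also require $L\ge\lm(M^\circ)$. Some condition of this kind is needed, because a convex function with little curvature within blocks cannot have large couplings between them. The upper bounds hold without it.

\subsection{Convergence Results}

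\noindent\textbf{Theorem 1} (Optimal rate for convex functions).

(a) Under Assumptions 1 and 2, $\FB$ with the convex schedule satisfies
\[
\Phi(x^T)-\Phi(x^*)\le\frac{72\Lambda_TB^2}{T^2}.
\]

(b) Let $L\ge\lm(M^\circ)$, and fix $T$, $B$ and $J$. In sufficiently high dimension, every algorithm with budget $J$ has an instance satisfying Assumptions 1 and 2, with $R=0$, on which its output $\bar x$ satisfies
\[
\Phi(\bar x)-\Phi(x^*)\ge\frac{\Lambda_TB^2}{2400T^2}
\]
with probability at least $0.9$.

\medskip
\noindent\textbf{Theorem 2} (Optimal rate for strongly convex functions). Let $\mu>0$.

(a) Under Assumptions 1 and 2, $\FB$ with $\beta=\theta/24$ satisfies
\[
\Phi(x^T)-\Phi(x^*)\le2e^{-\theta T/24}\big(\Phi(x^0)-\Phi(x^*)\big).
\]

(b) Let $L\ge\lm(M^\circ)$, and fix $T\ge\tm$ and $J$. In sufficiently high dimension, every algorithm with budget $J$ has an instance satisfying Assumptions 1 and 2, with $R=\frac\mu2\|\cdot\|^2$ and $B>0$, on which
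\[
\|\bar x-x^*\|^2\ge\tfrac14e^{-64\theta T}B^2
\]
with probability at least $0.9$.

\medskip
Thus the optimal time per digit of accuracy is $\Theta(1/\theta)$. If $\tm\le\sqrt{\Lambda/\mu}$, then
\[
\sqrt{\mu/\Lambda}\le\theta\le\sqrt{2\mu/\Lambda},
\]
because $\cosh\xi-1\ge\xi^2/2$ for all $\xi$ and $\cosh\xi-1\le\xi^2$ for $|\xi|\le2$. Equation \eqref{eq:theta} also covers weak links whose latency exceeds the time per digit.

\medskip
\noindent\textbf{Theorem 3} (Exact rate for quadratic functions). Let $\mu>0$ and $M^\circ\neq0$. Consider $R=0$ and all quadratics $F$, in any dimension, whose Hessian satisfies $H\succeq\mu I$ and $\|H_{ij}\|\le M_{ij}$ for $i\ne j$. Let $\varepsilon_T$ be the infimum, over span methods with exact local training, of the worst-case ratio $\|\bar x-x^*\|/\|x^*\|$ after $T$ slots. Then
\[
\lim_{T\to\infty}\varepsilon_T^{1/T}=e^{-\theta^\circ}.
\]

With unit latencies this reads $\cosh\theta^\circ=1+\mu/\lm(M^\circ)$, the classical Chebyshev rate \cite{gv}.

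\medskip
Finally, suppose that $F$ is a weighted average of local losses $f_1,\ldots,f_s$ and that cluster $i$ can only differentiate $f_i$. Training submodel $i$ on $f_i$ alone does not in general lead to a minimizer of $\Phi$. One additional slow link removes this bias.

\medskip
\noindent\textbf{Corollary 1} (Non-i.i.d.\ data). Let Assumption 1 hold, and let \eqref{eq:coupling} hold with $\nabla_if_i$ in place of $\nabla_iF$. Suppose that the map $\mathcal B=(\nabla_iF-\nabla_if_i)_{i=1}^s$ is $\delta$-Lipschitz. If each cluster also evaluates two full gradients of its own loss per slot, then a variant of $\FB$ attains
\[
\Phi(x^T)-\Phi(x^*)\le\frac{72(\Lambda_T+4\delta\tm^2)B^2}{T^2}
\]
in $T+\tm$ slots.

\section{Implications for Satellite Constellations}\label{sec:impl}

We consider the convex case, with a target error $\varepsilon$ small enough that the training time exceeds $\tm$. The optimal time is then of order $B\sqrt{\Lambda/\varepsilon}$.

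\subsection{Accuracy versus Computation-Communication Time}

Since $\tau_{ii}=1$,
\[
\Lambda=L+\lm\big([M^\circ_{ij}\tau_{ij}^2]\big).
\]
The first term is the cost of computation and the second is the cost of communication. Communication can therefore be hidden behind training, up to a constant factor, exactly when the second term is $O(L)$.

Synchronous accelerated gradient descent has $\lm(M)\tm^2$ in place of $\Lambda$, so it charges every coupling the largest latency. By Theorem 1(b), no sequential schedule improves on $\FB$ by more than a constant factor in the worst case.

\subsection{Impact of Constellation Size}

Place $s$ clusters on a $\sqrt s\times\sqrt s$ torus, and let $\tau_{ij}$ be the hop count for $i\ne j$. Let $M_{ij}=c_\alpha L\tau_{ij}^{-\alpha}$ for $i\ne j$, where $\alpha>2$ and $c_\alpha>0$ is small enough that the rows of $M^\circ$ sum to at most $L$.

All row sums of $[M_{ij}\tau_{ij}^2]$ are equal, so $\Lambda$ has order $L\sum_{k\le\sqrt s}k^{3-\alpha}$. Table \ref{tab:torus} lists the resulting times. The training time is independent of the constellation size exactly when $\alpha>4$, although every pair of submodels interacts.

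\begin{table}[t]
\centering
\caption{Order of the Training Time on a Torus, in Units of $B\sqrt{L/\varepsilon}$}
\label{tab:torus}
\begin{tabular}{lccc}
\toprule
&$2<\alpha<4$&$\alpha=4$&$\alpha>4$\\
\midrule
Synchronous acceleration&$\sqrt s$&$\sqrt s$&$\sqrt s$\\
$\FB$ and lower bound&$s^{1-\alpha/4}$&$\sqrt{\log s}$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of Routing and Placement}

The eigenvalue $\Lambda$ is nondecreasing in every latency, so shortest-path routing is optimal in this model.

For placement, suppose that only consecutive submodels are coupled, each pair with strength $m$. Let $b$ be the largest latency between the owners of consecutive submodels. Comparing with the largest entry and the largest row sum gives
\[
L+mb^2\le\Lambda\le L+2mb^2.
\]
A placement should thus minimize the longest step of the path through the clusters. This is a bottleneck traveling salesman objective, in which the total tour length plays no role.

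\section{Conclusion and Future Work}\label{sec:concl}

We have determined the optimal wall-clock rate of blockwise convex learning for every latency metric, up to absolute constants, and the exact exponent for quadratics. A single-loop method attains the rate without waiting for any message.

Our model has exact gradients and charges for latency only. Stochastic gradients, limited bandwidth and non-convex losses are not covered. Two further questions remain open: the exact exponent beyond quadratics, and a tight formula when $L$ is much smaller than $\lm(M^\circ)$.

\onecolumn
\appendices

\section*{Appendix A: Technical Lemmas}

\subsection*{Lemmas for the upper bounds}

For a sequence $\xi^t$, write $\|\xi\|_q^2=\sum_{t=1}^Tq_t\|\xi^t\|^2$. Fix a block and a lag $h$ with $\beta h\le1/4$, and drop these two subscripts. Put $\Delta^t=z^t-w^{t-1}$ for $1\le t\le T$, and $\Delta^t=0$ otherwise. Put $\tilde z^t=z^t$ for $t\le T$, and $\tilde z^t=x^*$ for $t>T$. Define
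\[
D=\|\Delta\|_q,\qquad V=\sqrt{hq_T}\,\|w^T-x^*\|.
\]

\noindent\textbf{Lemma A.1} (One lag). For any sequence $z^t$, the sequences \eqref{eq:x}--\eqref{eq:fore} satisfy
\begin{align}
\big\|(a_t/q_t)(x^t-\hat x^t)\big\|_q&\le\tfrac52hD,\label{eq:A1a}\\
\|\tilde z^{t+h}-z^t\|_q&\le3D+V,\label{eq:A1b}\\
\sum_{t=1}^Tq_t\langle\Delta^t,z^t-x^*\rangle&\ge\frac{D^2}4+\frac{V^2}2-h\Big(\frac{q_0}2\|x^0-x^*\|^2+\beta\|z-x^*\|_q^2\Big).\label{eq:A1c}
\end{align}

\noindent\textit{Proof}. By \eqref{eq:w}, $w^t-w^{t-1}=\Delta^t/h$ for all $t\le T$. Hence \eqref{eq:x} and \eqref{eq:fore} give
\[
x^t-\hat x^t=\frac1{A_t}\sum_{k=t-h+1}^ta_k(z^k-w^{t-h}),\qquad
z^k-w^{t-h}=\Delta^k+\frac1h\sum_{l=t-h+1}^{k-1}\Delta^l.
\]
Since $0\le a_k\le a_t$, \eqref{eq:q} yields
\[
(a_t/q_t)\|x^t-\hat x^t\|\le2\sum_{l=0}^{h-1}\|\Delta^{t-l}\|.
\]
For $l\le h$ we have $(1-\beta)^l\ge3/4$, so the sequence $\Delta^{t-l}$ has $q$-norm at most $2D/\sqrt3$. As $4/\sqrt3<5/2$, this proves \eqref{eq:A1a}.

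For $1\le t\le T$, we have the identity
\[
\tilde z^{t+h}-z^t=\Delta^{t+h}-\Delta^t+\frac1h\sum_{k=t}^{t+h-1}\Delta^k+\mathbf 1\{t+h>T\}\,(x^*-w^T).
\]
Because $q_t$ is nondecreasing, each of the first three terms has $q$-norm at most $D$, and the last has $q$-norm at most $V$. This proves \eqref{eq:A1b}.

Let $P_t=\|w^t-x^*\|^2$. Expanding $P_t-P_{t-1}$ gives
\[
\langle\Delta^t,z^t-x^*\rangle=\Big(1-\frac1{2h}\Big)\|\Delta^t\|^2+\frac h2(P_t-P_{t-1}).
\]
By \eqref{eq:q},
\[
\sum_{t=1}^Tq_t(P_t-P_{t-1})=q_TP_T-q_0P_0-\beta\sum_{t=1}^Tq_tP_{t-1}.
\]
Now \eqref{eq:A1c} follows from $P_{t-1}\le2\|z^t-x^*\|^2+2\|\Delta^t\|^2$ and $1-\frac1{2h}-\beta h\ge\frac14$. \hfill\qedsymbol

\medskip
\noindent\textbf{Lemma A.2} (Main inequality). Under Assumptions 1 and 2, with either schedule,
\begin{align}
A_T\big(\Phi(x^T)-\Phi(x^*)\big)+\frac\mu2\sum_{t=1}^Ta_t\|z^t-x^*\|^2
\le{}&A_0\big(\Phi(x^0)-\Phi(x^*)\big)+18\lambda q_0B^2\notag\\
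&+36\lambda\beta\|z-x^*\|_q^2+\mathcal E,\label{eq:main}
\end{align}
where
\[
\mathcal E=\sum_{(i,j)\text{ long}}M_{ij}\sum_{t=1}^Ta_t\|x_j^t-x_j^{t-\tau_{ij}}\|\,\|z_i^t-x_i^*\|.
\]

\noindent\textit{Proof}. By \eqref{eq:x}, $A_{t-1}(x^t-x^{t-1})=a_t(z^t-x^t)$. Convexity of $F$ therefore gives
\[
a_t\big(F(x^t)-F(x^*)\big)+A_{t-1}\big(F(x^t)-F(x^{t-1})\big)\le a_t\langle\nabla F(x^t),z^t-x^*\rangle.
\]
Convexity of $R$ gives $A_tR(x^t)\le A_{t-1}R(x^{t-1})+a_tR(z^t)$. Summing over $t$, we obtain
\begin{equation}\label{eq:o2b}
A_T\big(\Phi(x^T)-\Phi(x^*)\big)-A_0\big(\Phi(x^0)-\Phi(x^*)\big)\le\sum_{t=1}^Ta_t\big[\langle\nabla F(x^t),z^t-x^*\rangle+R(z^t)-R(x^*)\big].
\end{equation}

\textit{Decomposing the gradient.} Transform the view $y_i^{k,0}$ into $x^k$ one block at a time. Take the short links first, in nondecreasing order of $h_{ij}$, and then the long links. Let $e_{ij}^k$ be the change of $\nabla_iF$ when block $j$ is replaced, and set $e_{ij}^k=0$ for $k\le0$. By \eqref{eq:coupling},
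\[
\|e_{ij}^k\|\le M_{ij}\|x_j^k-\hat x_{j,h_{ij}}^k\|\ \text{ on short links},\qquad
\|e_{ij}^k\|\le M_{ij}\|x_j^k-x_j^{k-\tau_{ij}}\|\ \text{ on long links}.
\]
The bracket with index $l$ in \eqref{eq:G} is the sum of $e_{ij}^{t-l}$ over the short links with $h_{ij}=l$. Consequently,
\begin{equation}\label{eq:split}
a_t\nabla_iF(x^t)=G_i^t+\sum_{j:\,(i,j)\text{ short}}\big(a_te_{ij}^t-a_{t-h_{ij}}e_{ij}^{t-h_{ij}}\big)+\sum_{j:\,(i,j)\text{ long}}a_te_{ij}^t.
\end{equation}
We insert \eqref{eq:split} into \eqref{eq:o2b} and bound the three parts. The long links contribute at most $\mathcal E$.

\textit{Short links.} Write $D_{ij}$ and $V_{ij}$ for the quantities $D$ and $V$ of block $i$ and lag $h_{ij}$. For a short link with $h=h_{ij}=h_{ji}$, we shift the summation index and then apply Cauchy--Schwarz, \eqref{eq:A1a} and \eqref{eq:A1b}:
\[
\sum_{t=1}^T\big\langle a_te_{ij}^t-a_{t-h}e_{ij}^{t-h},\,z_i^t-x_i^*\big\rangle
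=\sum_{t=1}^T\big\langle a_te_{ij}^t,\,z_i^t-\tilde z_i^{t+h}\big\rangle
\le\frac52M_{ij}h\,D_{ji}(3D_{ij}+V_{ij}).
\]
Apply the inequality $2XD_{ji}\le(v_j/v_i)X^2+(v_i/v_j)D_{ji}^2$ with $X=D_{ij}$ and with $X=V_{ij}$. Sum over the short links, and exchange $i$ and $j$ in the terms containing $D_{ji}^2$. By \eqref{eq:c}, the total contribution is at most
\begin{equation}\label{eq:short}
\frac52\sum_{(i,j)\text{ short}}M_{ij}h_{ij}\frac{v_j}{v_i}\Big(\frac72D_{ij}^2+\frac12V_{ij}^2\Big)
\le\sum_{(i,j)\text{ short}}c_{ij}\Big(\frac{D_{ij}^2}4+\frac{V_{ij}^2}2\Big).
\end{equation}

\textit{The update.} The optimality condition of \eqref{eq:z} and the strong convexity of $r_i$ give
\[
\langle G_i^t,z_i^t-x_i^*\rangle+a_t\big(r_i(z_i^t)-r_i(x_i^*)\big)+\frac{\mu a_t}2\|z_i^t-x_i^*\|^2
\le-q_t\sum_jc_{ij}\big\langle z_i^t-w_{i,h_{ij}}^{t-1},\,z_i^t-x_i^*\big\rangle.
\]
Sum over $t$ and $i$. By \eqref{eq:A1c} and $\sum_jc_{ij}h_{ij}\le36\lambda$, the right-hand sides add up to at most
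\[
-\sum_{(i,j)\text{ short}}c_{ij}\Big(\frac{D_{ij}^2}4+\frac{V_{ij}^2}2\Big)+18\lambda q_0B^2+36\lambda\beta\|z-x^*\|_q^2.
\]
The negative term cancels \eqref{eq:short}, which proves \eqref{eq:main}. \hfill\qedsymbol

\subsection*{Lemmas for the lower bounds}

\noindent\textbf{Lemma A.3} (Choice of weights). Let $L\ge\lm(M^\circ)$, and let $N$ be a symmetric nonnegative $s\times s$ matrix with $\nu=\lm(N)>0$. There are a nonempty set $S$ of clusters and weights $v_i>0$ such that
\[
\sum_{j\in S}N_{ij}v_j\ge\frac\nu8v_i\quad\text{and}\quad\sum_{j\in S}M_{ij}v_j\le4Lv_i\qquad\text{for all }i\in S.
\]

\noindent\textit{Proof}. Let $p\ge0$ be a unit Perron vector of $N$, and put $v=\sum_{k\ge0}(M/(4L))^kp$. Since $\lm(M)\le2L$, we have $\|v\|\le2$, $v\ge p$ and $Mv\le4Lv$. In particular, $v^\top Nv\ge\nu\ge\nu\|v\|^2/4$.

Start with $S$ equal to the support of $v$, and repeatedly delete an index that violates the first inequality. Deleting $i$ lowers $\sum_{j,k\in S}N_{jk}v_jv_k$ by less than $\nu v_i^2/4$. If every index were deleted, we would get $v^\top Nv<\nu\|v\|^2/4$. So the process stops at a nonempty set. Deletions preserve the second inequality. \hfill\qedsymbol

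\medskip
\noindent\textit{The hard instance}. Fix a set $S$ of clusters, weights $v_i>0$, a symmetric nonnegative matrix $K$ indexed by $S$, symmetric integer strides $1\le h_{ij}\le\tau_{ij}$ and a length $n$. Let $\bar h=\max_{ij}h_{ij}$. For $\eta=(\eta_{i,k})_{i\in S,\,1\le k\le n}$ and $\gamma\ge0$, define
\begin{equation}\label{eq:Q}
Q_\gamma(\eta)=\frac14\sum_{i,j\in S}K_{ij}v_iv_j\sum_{k=1}^n\big(|\eta_{i,k}-\eta_{j,k-h_{ij}}|-\gamma\big)_+^2,\qquad\text{where }\eta_{j,k}=1\text{ for }k\le0.
\end{equation}
For $i\in S$, block $i$ consists of $n$ vectors $x_{i,k}\in\mathbb R^d$. Given unit vectors $u_{i,k}\in\mathbb R^d$, set
\[
\eta_{i,k}(x)=\langle u_{i,k},x_{i,k}\rangle/v_i,\qquad F(x)=Q_\gamma(\eta(x)),\qquad x^0=0.
\]
The loss does not depend on the blocks outside $S$.

\medskip
\noindent\textbf{Lemma A.4} (Limited propagation).

(a) The loss $F$ is convex. For $i\ne j$, $\nabla_iF$ is $K_{ij}$-Lipschitz in block $j$. The gradient $\nabla F$ is Lipschitz with constant $2\max_i(Kv)_i/v_i$.

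(b) Fix $\gamma>0$, $T$ and $J$, and let $d$ be sufficiently large. For every algorithm with budget $J$ there are unit vectors $u_{i,k}$ such that, with probability at least $0.9$, its output satisfies $|\eta_{i,k}(\bar x)|\le\gamma/2$ for all $i\in S$ and $k\ge T+\bar h$.

\smallskip
\noindent\textit{Proof}. (a) The function $\xi\mapsto\frac12(|\xi|-\gamma)_+^2$ has a nondecreasing, $1$-Lipschitz derivative. Thus $F$ is convex. Moreover, $\nabla F(x)-\nabla F(x')=H(x-x')$, where $H$ is the Hessian of a quadratic obtained from $Q_0\circ\eta$ by multiplying each term by a number in $[0,1]$.

In the orthonormal directions $u_{i,k}$, the block $H_{ij}$ with $i\ne j$ has two nonzero diagonals, whose entries have size at most $K_{ij}/2$. Hence $\|H_{ij}\|\le K_{ij}$. The inequality $(a-b)^2\le2a^2+2b^2$ gives $0\le\langle y,Hy\rangle\le2\sum_i\frac{(Kv)_i}{v_i}\|y_i\|^2$ for all $y$.

(b) Draw the $u_{i,k}$ independently and uniformly from the unit sphere. Consider a \emph{censored} run, in which each answer to cluster $i$ in slot $t$ has its components $(i,k)$ with $k\ge t+\bar h$ replaced by zero. Call $(j,k)$ \emph{hidden} from a query of cluster $i$ in slot $t$ if $k\ge\max\{1,\,t-\tau_{ij}+\bar h\}$. Call it hidden from the output if $k\ge T+\bar h$.

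Let $x$ be a query, or the output, of the censored run, and let $(j,k)$ be hidden from it. Condition on the random seed of the algorithm and on all directions except $u=u_{j,k}$. By the triangle inequality, a query of cluster $i$ in slot $t$ can be influenced by cluster $j$ only through slots $t'\le t-\tau_{ij}$. In all these slots the component $(j,k)$ is censored. For the output, it is censored in all slots $t'\le T$.

Hence $x$ is determined by at most $m=sTJ$ adaptively chosen inner products with $u$. Orthonormalize the vectors in these inner products in time order, followed by $x_{j,k}$. Given the earlier inner products, the part of $u$ orthogonal to the earlier vectors is spherically symmetric. So each new unit vector has expected squared inner product with $u$ at most $1/(d-m)$. Since $\|x\|\le J$,
\[
\mathbb E\langle u,x_{j,k}\rangle^2\le J^2(m+1)/(d-m).
\]
For large $d$, Markov's inequality and a union bound show that the following event has probability at least $0.9$: the output and every query of the censored run have $|\eta_{j,k}|\le\gamma/2$ at all their hidden indices.

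On this event, consider a query of cluster $i$ in slot $t$, and let $k\ge t+\bar h$. A term of \eqref{eq:Q} that contains $(i,k)$ has second index $(j,k\pm h_{ij})$ for some $j$. Both indices are hidden, because $k-h_{ij}\ge t+\bar h-h_{ij}\ge\max\{1,\,t-\tau_{ij}+\bar h\}$. The term therefore has zero gradient. So every censored component was already zero, and the censored run coincides with the true run. Averaging over the directions gives a fixed choice with the stated property. \hfill\qedsymbol

\medskip
\noindent\textbf{Lemma A.5} (Slow decay). Let $\mu,\vartheta>0$, and suppose that $\sum_{j\in S}K_{ij}(\cosh\vartheta h_{ij}-1)v_j\ge\mu v_i$ for all $i\in S$. Then the minimizer $\eta^*$ of $Q_0(\eta)+\frac\mu2\sum_{i,k}v_i^2\eta_{i,k}^2$ satisfies
\[
e^{-\vartheta(k+\bar h)}\le\eta^*_{i,k}\le1.
\]

\noindent\textit{Proof}. The optimality conditions are $(\mathcal L\eta^*)_{i,k}=0$, where
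\[
(\mathcal L\eta)_{i,k}=\mu v_i\eta_{i,k}+\frac12\sum_{j\in S}K_{ij}v_j\Big[(\eta_{i,k}-\eta_{j,k-h_{ij}})+\mathbf 1\{k+h_{ij}\le n\}(\eta_{i,k}-\eta_{j,k+h_{ij}})\Big].
\]
The operator $\mathcal L$ obeys a maximum principle. Suppose that $\mathcal L\eta\le0$ for $1\le k\le n$ and that $\eta\le0$ for $-\bar h<k\le0$. Then $\eta\le0$ everywhere, since $\mathcal L\eta$ would be positive at a positive maximum.

The constant array $1$ has $\mathcal L1\ge0$, so $\eta^*\le1$. The array $\underline\eta_{i,k}=e^{-\vartheta(k+\bar h)}$ is at most $1$ for $k>-\bar h$, and
\[
(\mathcal L\underline\eta)_{i,k}\le\underline\eta_{i,k}\Big[\mu v_i-\sum_{j\in S}K_{ij}v_j(\cosh\vartheta h_{ij}-1)\Big]\le0.
\]
Hence $\underline\eta\le\eta^*$. \hfill\qedsymbol

\section*{Appendix B: Proof of Theorem 1}

\noindent\textit{Proof}. (a) In the convex schedule $A_0=\beta=0$, $q_0=1$ and $\lambda=\Lambda_T$, and there are no long links. Also $a_1=1$ and $a_t\ge a_{t-1}+\frac12$, so $A_T=a_T^2\ge T^2/4$. Lemma A.2 gives
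\[
\Phi(x^T)-\Phi(x^*)\le18\Lambda_TB^2/A_T\le72\Lambda_TB^2/T^2.
\]

(b) Take $h_{ij}=\min\{\tau_{ij},T\}$ and $n=3T$. Obtain $S$ and $v$ from Lemma A.3 with $N=[M_{ij}h_{ij}^2]$, and scale $v$ so that $n\sum_{i\in S}v_i^2=B^2$. Let $K$ be the restriction of $M/8$ to $S$.

By Lemma A.4(a), the instance satisfies Assumptions 1 and 2. The point with $x^*_{i,k}=v_iu_{i,k}$, and zero outside $S$, has norm $B$. It has $F(x^*)=0$, so it is a minimizer.

Suppose first that $\eta_{i,k}=0$ for all $i$ and all $k\ge2T$. Fix $i,j\in S$, and write $h=h_{ij}$ and $\sigma_k=\eta_{i,k}+\eta_{j,k}$. As $h\le T$, telescoping gives $\sum_{k=1}^n(\sigma_k-\sigma_{k-h})=-2h$. By Cauchy--Schwarz,
\[
\sum_{k=1}^n\big[(\eta_{i,k}-\eta_{j,k-h})^2+(\eta_{j,k}-\eta_{i,k-h})^2\big]\ge\frac12\sum_{k=1}^n(\sigma_k-\sigma_{k-h})^2\ge\frac{2h^2}n.
\]
Using the symmetry of $K$ and Lemma A.3, we get
\[
Q_0(\eta)\ge\frac1{4n}\sum_{i,j\in S}K_{ij}h_{ij}^2v_iv_j\ge\frac{\Lambda_T}{256n}\sum_{i\in S}v_i^2=\frac{\Lambda_TB^2}{2304T^2}.
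\]

An output of norm at most $J$ has $\eta(\bar x)$ in a compact set that does not depend on $d$, and $Q_\gamma(\eta)$ is continuous in $(\gamma,\eta)$. We can therefore fix $\gamma>0$ so small that $Q_\gamma(\eta)\ge\Lambda_TB^2/(2400T^2)$ for every $\eta$ in this set with $|\eta_{i,k}|\le\gamma/2$ for $k\ge2T$. Since $T+\bar h\le2T$, Lemma A.4(b) gives the claim. \hfill\qedsymbol

\section*{Appendix C: Proof of Theorem 2}

\noindent\textit{Proof}. (a) The diagonal of \eqref{eq:theta} gives $L(\cosh\theta-1)\le\mu\le L$. Hence $\theta<2$ and $\beta<1/4$. Since $\cosh\xi-1\ge\xi^2/2$, we have $\lambda\le2\mu/\theta^2$, and so
\begin{equation}\label{eq:mass}
36\lambda\beta^2\le\mu/8.
\end{equation}

It remains to bound the term $\mathcal E$ of Lemma A.2. Write $\|\xi\|_a^2=\sum_{t=-\infty}^Ta_t\|\xi^t\|^2$, and put
\[
Z_j=\|z_j-x_j^*\|_a,\qquad Y=\sum_{t=1}^Ta_t\|z^t-x^*\|^2.
\]
Because $\sum_{t\le0}a_t=1$, we have $\sum_jZ_j^2=B^2+Y$.

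Delaying a sequence by $l$ slots multiplies its $a$-norm by at most $(1-\beta)^{-l/2}$, which is at most $e^{\beta l}$. By \eqref{eq:x}, $x_j^t=\sum_{l\ge0}\beta(1-\beta)^lz_j^{t-l}$. Therefore
\[
\|x_j-x_j^*\|_a\le\frac{\beta}{1-\sqrt{1-\beta}}Z_j\le2Z_j,\qquad
\|x_j^t-x_j^{t-\tau_{ij}}\|_a\le4e^{\beta\tau_{ij}}Z_j.
\]
On a long link, $\xi=\theta\tau_{ij}$ exceeds $6$,, and then $4e^{\xi/24}\le(\cosh\xi-1)/8$. By Cauchy--Schwarz and \eqref{eq:theta},
\[
\mathcal E\le\frac18\sum_{i,j}M_{ij}(\cosh\theta\tau_{ij}-1)Z_iZ_j\le\frac\mu8(B^2+Y).
\]

In this schedule $A_0=1$, $q_0=\beta^2$ and $\|z-x^*\|_q^2=\beta Y$. Lemma A.2 and \eqref{eq:mass} give
\[
A_T\big(\Phi(x^T)-\Phi(x^*)\big)+\frac\mu2Y\le\Phi(x^0)-\Phi(x^*)+\frac{3\mu}{16}B^2+\frac\mu4Y.
\]
The claim follows from $\frac\mu2B^2\le\Phi(x^0)-\Phi(x^*)$ and $A_T\ge e^{\beta T}$.

(b) Let $N=[M_{ij}(\cosh8\theta\tau_{ij}-1)]$. Comparing power series gives $\cosh8\xi-1\ge64(\cosh\xi-1)$, so $\lm(N)\ge64\mu$. Obtain $S$ and $v$ from Lemma A.3. Take $K=M/8$ on $S$, $h_{ij}=\tau_{ij}$ and $n=3T$.

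The instance satisfies Assumptions 1 and 2 by Lemma A.4(a), and Lemma A.5 applies with $\vartheta=8\theta$. Since $k+\bar h\le4T$, we have $e^{-32\theta T}\le\eta^*_{i,k}\le1$. Thus
\[
\sum_{i\in S}\sum_{k=2T}^{3T}v_i^2(\eta^*_{i,k})^2\ge\frac13e^{-64\theta T}\sum_{i\in S}\sum_{k=1}^{3T}v_i^2(\eta^*_{i,k})^2.
\]

For $\gamma>0$, the minimizer of $\Phi$ has $x^*_{i,k}=v_i\eta^\gamma_{i,k}u_{i,k}$, where $\eta^\gamma$ minimizes $Q_\gamma(\eta)+\frac\mu2\sum v_i^2\eta_{i,k}^2$. By strong convexity, $\eta^\gamma\to\eta^*$ as $\gamma\to0$. On the event of Lemma A.4(b),
\[
\|\bar x-x^*\|^2\ge\sum_{i\in S}\sum_{k=2T}^{3T}v_i^2\big(\eta^\gamma_{i,k}-\gamma/2\big)_+^2.
\]
For small $\gamma$, this is at least $\frac14e^{-64\theta T}\|x^*\|^2$. \hfill\qedsymbol

\section*{Appendix D: Proof of Theorem 3}

\noindent\textit{Notes on notation}. In this appendix $\vartheta=\theta^\circ$ and $N=[M^\circ_{ij}(\cosh\vartheta\tau_{ij}-1)]$, so that $\lm(N)=\mu$. We write $\nabla F(x)=Hx-b$.

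\smallskip
\noindent\textit{Proof of the lower bound}. Let $v\ge0$ be a Perron vector of $N$, and let $S$ be its support. Use \eqref{eq:Q} with
\[
K=M^\circ\text{ on }S,\qquad h_{ij}=\tau_{ij},\qquad n=T+\bar h,\qquad\gamma=0,\qquad d=1,\qquad u_{i,k}=1,
\]
and add $\frac\mu2\|x\|^2$. By Lemma A.4(a), this quadratic belongs to the class.

Each $H_{ii}$ is diagonal, $H_{ij}$ changes the index $k$ by $\pm\tau_{ij}$, and $b$ is supported on $k\le\bar h$. We claim that every result obtained in slot $t$ is supported on $k<t+\bar h$. By induction, the vectors from another cluster $j$ that have reached cluster $i$ are supported on $k<t-\tau_{ij}+\bar h$. Their images under $H_{ij}$ are therefore supported on $k<t+\bar h$. Multiplication by $H_{ii}$ or by $(H_{ii}+cI)^{-1}$ does not enlarge a support. This proves the claim for both kinds of operation.

So the output vanishes at $k=n$. Lemma A.5 gives $\varepsilon_T^2\ge e^{-2\vartheta(n+\bar h)}/n$, and hence $\liminf\varepsilon_T^{1/T}\ge e^{-\vartheta}$.

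\smallskip
\noindent\textit{Proof of the upper bound}. Choose $v>0$ with $Nv\le\mu v$, and put $\nu_i=(Nv)_i/v_i\le\mu$. Let $\rho=e^{-\vartheta}$ and $C(\omega)=(1+\omega)/(1-\omega)$. On the open unit disc, $\operatorname{Re}C>0$. Comparing power series gives
\begin{equation}\label{eq:roots}
C(\omega^\tau)=\frac1\tau\sum_{\xi:\,\xi^\tau=1}C(\xi\omega),\qquad\text{and hence}\qquad\operatorname{Re}C(\omega^\tau)\ge\frac1\tau\operatorname{Re}C(\omega).
\end{equation}
For a pair $i\ne j$ with $\tau=\tau_{ij}$, define
\[
\kappa_{ij}=\coth(\vartheta/2)\sinh\vartheta\tau,\qquad
E_{ij}^\pm(\omega)=\kappa_{ij}\frac{C(\pm\omega^\tau)}{C(\omega)},\qquad
\varphi_{ij}=\frac{E_{ij}^+-E_{ij}^-}2,\qquad
\psi_{ij}=\frac{E_{ij}^++E_{ij}^-}2.
\]
These functions are analytic in the disc and have real Taylor coefficients. We use three facts.
\begin{itemize}
\item We have $E_{ij}^\pm(\rho)=\cosh\vartheta\tau\pm1$. Hence $\varphi_{ij}(\rho)=1$ and $\psi_{ij}(\rho)=\cosh\vartheta\tau$.
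\item The function $\varphi_{ij}$ is divisible by $\omega^\tau$.
\item We have $\psi_{ij}(0)=\kappa_{ij}\ge\cosh\vartheta\tau+1$, and also $\kappa_{ij}>2\tau$.
\end{itemize}

\textit{The method.} Define the block matrix $\mathcal A(\omega)$ by
\[
\mathcal A_{ij}=\varphi_{ij}H_{ij}\quad(i\ne j),\qquad
\mathcal A_{ii}=H_{ii}+\sum_{j\ne i}M_{ij}\frac{v_j}{v_i}\big(\psi_{ij}-\cosh\vartheta\tau_{ij}\big)I.
\]
By the first fact, $\mathcal A(\rho)=H$. Define the iterates through the formal power series identity
\begin{equation}\label{eq:gen}
\mathcal A(\rho\zeta)\sum_{t\ge1}x^t\zeta^t=\frac{\zeta}{1-\zeta}\,b.
\end{equation}
The coefficient of $\zeta^t$ in block $i$ has the form
\[
H_{ii}x_i^t+\sum_{j\ne i}H_{ij}\tilde x_j-b_i+c_i(x_i^t-p_i)=0.
\]
Here $p_i$ is a linear combination of the earlier iterates of block $i$. By the second fact, $\tilde x_j$ is a linear combination of the iterates $x_j^k$ with $k\le t-\tau_{ij}$. By the third fact, $c_i>0$, unless row $i$ of $M^\circ$ vanishes, in which case the last term is absent. All scalar coefficients depend only on $M$, $\tau$ and $\mu$. Thus \eqref{eq:gen} is a span method with one local minimization per slot.

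\textit{Its rate.} For each pair $i<j$, let $P_{ij}^\pm$ be the matrix supported on blocks $i$ and $j$ given by
\[
P_{ij}^\pm=\frac12\begin{pmatrix}M_{ij}(v_j/v_i)I&\pm H_{ij}\\ \pm H_{ji}&M_{ij}(v_i/v_j)I\end{pmatrix}.
\]
Both matrices are positive semidefinite, because $\|H_{ij}\|\le M_{ij}$. Put $H_0=H-\operatorname{diag}(\nu_iI)\succeq0$. Comparing blocks shows that
\[
C(\omega)\mathcal A(\omega)=C(\omega)H_0+\sum_{i<j}\Big[\big(\kappa_{ij}C(\omega^{\tau_{ij}})-2C(\omega)\big)P_{ij}^++\kappa_{ij}C(-\omega^{\tau_{ij}})P_{ij}^-\Big].
\]
By \eqref{eq:roots} and $\kappa_{ij}>2\tau_{ij}$, every scalar coefficient on the right has positive real part in the open disc.

Fix $0<\vartheta'<\vartheta$. On the closed disc $|\omega|\le\rho e^{\vartheta'}$, all these real parts are at least some $\epsilon>0$. On that disc, the Hermitian part of $C\mathcal A$ is therefore at least
\[
\epsilon\Big(H_0+\sum_{i<j}(P_{ij}^++P_{ij}^-)\Big)\succeq\epsilon\operatorname{diag}\Big(\big(\mu-\nu_i+(M^\circ v)_i/v_i\big)I\Big).
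\]
Each diagonal entry on the right is positive, since $(M^\circ v)_i=0$ implies $\nu_i=0$. Hence $\mathcal A(\omega)$ is invertible on that disc. Both $\|\mathcal A(\omega)^{-1}\|$ and $\|H-\mathcal A(\omega)\|$ are bounded there in terms of $M$, $\tau$, $\mu$ and $\vartheta'$ alone.

Using $b=Hx^*$ in \eqref{eq:gen}, we get
\[
\sum_{t\ge1}(x^t-x^*)\zeta^t=\zeta\,\mathcal A(\rho\zeta)^{-1}\,\frac{H-\mathcal A(\rho\zeta)}{1-\zeta}\,x^*.
\]
The singularity at $\zeta=1$ is removable, because $\mathcal A(\rho)=H$. Cauchy's estimate on the circle $|\zeta|=e^{\vartheta'}$ gives $\|x^T-x^*\|\le C'e^{-\vartheta'T}\|x^*\|$. The constant $C'$ is independent of $H$, $T$ and the dimension. Letting $\vartheta'\uparrow\vartheta$ shows that $\limsup\varepsilon_T^{1/T}\le e^{-\vartheta}$. \hfill\qedsymbol

\section*{Appendix E: Proof of Corollary 1}

\noindent\textit{Proof}. Use the convex schedule, and let $h=2\tm$. Let $\hat x_h^t$ be the forecast \eqref{eq:fore} of all blocks with this lag, and put $e^t=\mathcal B(x^t)-\mathcal B(\hat x_h^t)$, with $e^t=0$ for $t\le0$. Make three changes to $\FB$:
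\begin{itemize}
\item Use $\nabla_if_i$ in place of $\nabla_iF$ in \eqref{eq:G}.
\item Add $a_t\mathcal B(\hat x_h^t)+a_{t-h}e^{t-h}$ to the vector $G^t=(G_i^t)_i$.
\item Add the term $18\delta h\|z-w_{i,h}^{t-1}\|^2$ to the objective in \eqref{eq:z}.
\end{itemize}
Every cluster knows $\hat x_h^t$ and $x^{t-h}$ in slot $t-\tm$. It differentiates its own loss at these two points, and the results reach all clusters by slot $t$. This requires $\tm$ start-up slots.

The decomposition \eqref{eq:split} now has the additional term $a_te^t-a_{t-h}e^{t-h}$, where $\|e^t\|\le\delta\|x^t-\hat x_h^t\|$. Lemma A.1 applies to the full model, viewed as a single block with lag $h$. As for a short link, the additional term contributes at most
\[
\tfrac52\delta h\,D(3D+V)\le36\delta h\big(D^2/4+V^2/2\big).
\]
By \eqref{eq:A1c}, the new proximal term cancels this quantity and adds $18\delta h^2B^2$ to the right-hand side of \eqref{eq:main}. The claim follows from $A_T\ge T^2/4$. \hfill\qedsymbol

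\end{document}
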